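\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\Dstar}{\Delta^{\star}}
\newcommand{\Rmax}{R_{\mathsf{max}}}
\newcommand{\Vmax}{V_{\mathsf{max}}}
\newcommand{\Cstar}{\mathcal{C}^{\pistar}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\chipo}{\texorpdfstring{$\chi$\texttt{PO}}{chiPO}}

\title{Completing the Square in $\chi^2$-Preference Optimization:\\
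{\Large A Short Proof of the Single-Policy Concentrability Guarantee}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\chi^2$-Preference Optimization (\chipo; \citealp{huang2024correcting}) aligns a language model from offline preferences, and provably competes with every policy that the data covers. The known proof combines a generalization bound for maximum likelihood, a case analysis that inverts the sigmoid, Lagrangian duality, and changes of measure to both the comparator and the learned policy. How much of this does the guarantee need?

We prove it from first principles with two short calculations: we complete one square, and we bound the variance of a random variable that takes two values. The algorithm and assumptions are unchanged, and the conclusion is stronger. The factor $e^{2\Rmax}$ in the rate, where $\Rmax$ is the reward range, improves to $e^{\Rmax/2}$, and this exponent is optimal.
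\end{abstract}

\section{Introduction}

A language model trained on a fixed set of human preferences can exploit errors in the reward it has learned, so that its true quality falls while its training objective rises \citep{gao2023scaling}. The theoretical safeguard against this \emph{overoptimization} is a guarantee based on \emph{single-policy concentrability}. Such a guarantee bounds the regret to a comparator $\pistar$ by a coefficient $\Cstar$ that measures how well the data covers $\pistar$ alone.

\citet{huang2024correcting} showed that adding a linear term to the logarithmic link of Direct Preference Optimization \citep{rafailov2023direct} yields a guarantee of this kind. Their main result (their Theorem~3.1) concerns the output $\pihat$ of the resulting algorithm, \chipo, on $n$ comparisons and a policy class $\Pi$. It states that with probability at least $1-\delta$, every $\pistar$ satisfies
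\begin{equation}\label{eq:original}
J(\pistar)-J(\pihat)\lesssim
\Vmax e^{2\Rmax}\sqrt{\frac{\Cstar\log(|\Pi|/\delta)}{n}}
+\beta\,\Cstar
+\frac{\Vmax^2e^{4\Rmax}\log(|\Pi|/\delta)}{\beta n},
\end{equation}
and that tuning the regularization parameter $\beta$ leaves only the first term. Here $J$ is the expected reward, while $\Rmax$ and $\Vmax$ bound the ranges of the true and implicit rewards.

The proof of \eqref{eq:original} follows the pessimism template from offline reinforcement learning. It identifies a regularized problem that $\pihat$ solves, transfers the reward error to $\pistar$ and to $\pihat$, and cancels the second transfer against the regularizer. This takes five supporting lemmas and an imported theorem on maximum likelihood. Can the analysis be made as simple as the algorithm?

\subsection{Contributions}

We give a short proof of \eqref{eq:original} that imports no lemma from earlier work. Its content is the following statement.
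\begin{center}
\emph{A policy with large regret has a likelihood ratio whose square root has large variance,\\ and such a policy is exponentially unlikely to maximize the \chipo{} objective.}
\end{center}
The resulting bound (Theorem~\ref{thm:main}) has two terms and explicit constants. It also replaces $e^{4\Rmax}$ by $e^{\Rmax}$.

\paragraph{Technical highlights.}
Two observations shorten the argument.
\begin{enumerate}
\item Regret is linear in the \emph{difference} of two density ratios, and the bounds $1-1/z\le\log z\le z-1$ show that the \chipo{} link supplies the negative square of this same difference. Completing the square removes the need for an optimality property of $\pihat$, a transfer lemma, or the concentrability of $\pihat$.
\item For a fixed pair of responses, the square root of the likelihood ratio takes two values. In the Bradley--Terry model, their quotient is exactly the exponential of half the error in the predicted reward gap. The error can therefore be read off from a variance, with no need to invert the sigmoid or to bound the probability of clipping.
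\end{enumerate}
The general devices behind these steps are known. Taking square roots of likelihood ratios goes back to \citet{bhattacharyya1943measure} and \citet{chernoff1952measure}. \citet{zhao2025sharp} and \citet{erol2026quadratic} use the curvature of a regularizer to absorb reward error. Implicit rewards and their pairwise error are already central in \citet{huang2024correcting}.

\subsection{Paper Organization}

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:discussion} records two extensions. The appendices, which the proof does not use, compare it with earlier work and show that the exponent is optimal.

\paragraph{Notation.}
We write $\sigma(z)=1/(1+e^{-z})$ for the sigmoid and $\clip_R$ for projection onto $[-R,R]$. The symbol $\lesssim$ hides an absolute constant.

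\section{Background}\label{sec:background}

We work in the setting of \citet{huang2024correcting}.

\paragraph{Offline alignment.}
Prompts and responses lie in countable sets $\mathcal{X}$ and $\mathcal{A}$, and a policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal{A}$ to each prompt $x$. The prompt distribution $\rho$ and the reference policy $\piref$ have full support. The unknown reward is $\rstar:\mathcal{X}\times\mathcal{A}\to[0,\Rmax]$, where $\Rmax\ge1$, and we set $\Dstar(x,a,b)=\rstar(x,a)-\rstar(x,b)$.

One comparison consists of a prompt $x\sim\rho$, independent responses $a,b\sim\piref(\cdot\mid x)$, and a label $y\in\{\pm1\}$ drawn from the model of \citet{bradley1952rank}:
\[
\P(y\mid x,a,b)=\sigma\bigl(y\,\Dstar(x,a,b)\bigr).
\]
It is recorded as $(x,a_+,a_-)=(x,a,b)$ if $y=1$, and as $(x,b,a)$ otherwise. The dataset $\mathcal{D}_{\mathsf{pref}}$ contains $n$ independent comparisons. Throughout, $\E$ and $\Var$ refer to a single draw of $(x,a,b,y)$, and functions on $\mathcal{X}\times\mathcal{A}$ are evaluated at $(x,a)$ by default.

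\paragraph{Coverage coefficients.}
Let $w_\pi(x,a)=\pi(a\mid x)/\piref(a\mid x)$, so that $\E[w_\pi\mid x]=1$. The expected reward and the $L_1$ concentrability coefficient of $\pi$ are
\[
J(\pi)=\E[w_\pi\,\rstar]\qquad\text{and}\qquad\mathcal{C}^{\pi}=\E[w_\pi^2].
\]

\section{\texorpdfstring{$\chi^2$}{Chi-Squared}-Preference Optimization}\label{sec:main}

\subsection{The \chipo{} Algorithm}

Fix $\beta>0$ and a finite policy class $\Pi$, and let $\phi(z)=z+\log z$. A policy $\pi$ with full support has \emph{implicit reward} $r_\pi=\beta\phi(w_\pi)$, with gaps $\Delta_\pi(x,a,b)=r_\pi(x,a)-r_\pi(x,b)$. The algorithm returns any maximizer $\pihat\in\Pi$ of
\[
\Lhat(\pi)=\sum_{(x,a_+,a_-)\in\mathcal{D}_{\mathsf{pref}}}
\log\sigma\bigl(\clip_{2\Rmax}[\Delta_\pi(x,a_+,a_-)]\bigr).
\]

\paragraph{Algorithm derivation.}
The link $\phi$ is the derivative of the strictly convex function $f(z)=\frac12(z-1)^2+z\log z$, which defines the mixed $\chi^2$-regularized objective $J_\beta(\pi)=J(\pi)-\beta\,\E[f(w_\pi)]$. The algorithm is motivated by the following known identity \citep{wang2023beyond,huang2024correcting}, which we verify directly.

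\begin{lemma}[Reparameterization]\label{lem:reparam}
Over all policies, $J_\beta$ has a unique maximizer $\pistar_\beta$, and $\Delta_{\pistar_\beta}=\Dstar$.
\end{lemma}

\begin{proof}
The link is an increasing bijection from $(0,\infty)$ to $\mathbb{R}$ with $\phi(1)=1$. Put $v=\phi^{-1}((\rstar-Z)/\beta)$. For each $x$, the mean $\E[v\mid x]$ is continuous in $Z$, at least $1$ at $Z=-\beta$, and at most $1$ at $Z=\Rmax-\beta$. Choose $Z=Z(x)$ in between so that it equals $1$. Then $v$ is the density ratio of a policy with implicit reward $\rstar-Z$, and hence with gaps $\Dstar$. This policy uniquely maximizes $J_\beta(\pi)-\E[Z]=\E[(\rstar-Z)w_\pi-\beta f(w_\pi)]$, because the integrand is strictly concave in $w_\pi$ and stationary at $v$.
\end{proof}

\subsection{Theoretical Guarantees}

We make the same two assumptions as \citet{huang2024correcting}.

\begin{assumption}[Policy realizability]\label{ass:real}
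$\pistar_\beta\in\Pi$.
\end{assumption}

\begin{assumption}[Bounded implicit rewards]\label{ass:vmax}
There is $\Vmax\ge\Rmax$ such that $|\Delta_\pi|\le\Vmax$ everywhere, for each $\pi\in\Pi$. In particular, each $\pi\in\Pi$ has full support.
\end{assumption}

\begin{theorem}[Sample complexity of \chipo]\label{thm:main}
Let $\delta\in(0,1)$, and let Assumptions~\ref{ass:real} and~\ref{ass:vmax} hold for the value of $\beta$ that \chipo{} uses. With probability at least $1-\delta$, all policies $\pistar$ simultaneously satisfy
\begin{equation}\label{eq:main}
J(\pistar)-J(\pihat)\le\beta\,(\Cstar-1)+\frac{36\,\Vmax^2e^{\Rmax}\log(|\Pi|/\delta)}{\beta n}.
\end{equation}
For a given $\pistar$ with $\Cstar<\infty$, the choice $\beta=6\Vmax e^{\Rmax/2}\sqrt{\log(|\Pi|/\delta)/(n\,\Cstar)}$ therefore yields
\begin{equation}\label{eq:tuned}
J(\pistar)-J(\pihat)\le12\,\Vmax e^{\Rmax/2}\sqrt{\frac{\Cstar\log(|\Pi|/\delta)}{n}}.
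\end{equation}
\end{theorem}

The right side of \eqref{eq:main} is at most a constant times the last two terms of \eqref{eq:original}, and that of \eqref{eq:tuned} is at most a constant times the first term. Thus Theorem~\ref{thm:main} contains both claims of the original theorem. Taking $\pistar=\piref$ also shows that, for fixed $\beta$, \chipo{} falls below the reference policy by at most $O(1/n)$.

\section{Analysis of \chipo: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\pi\in\Pi$ and let $\varepsilon^2(\pi)=\E[(\Delta_\pi-\Dstar)^2]$. We show that $\pi$ has small regret if this error is small, and is unlikely to be selected if it is large.

\begin{lemma}[Small error gives small regret]\label{lem:regret}
For every policy $\pistar$,
\[
J(\pistar)-J(\pi)\le\beta\,(\Cstar-1)+\frac{\varepsilon^2(\pi)}{8\beta}.
\]
\end{lemma}

\begin{proof}
Write $u=w_{\pistar}$ and $w=w_\pi$. We may assume $\Cstar<\infty$.\footnote{All expectations below are then finite. At each prompt, $w$ takes a value at most $1$ and a value at least $1$, so Assumption~\ref{ass:vmax} gives $|\phi(w)-1|\le\Vmax/\beta$. Hence $\phi(w)$ and $w$ are bounded.} Since $\log w\le w-1\le w\log w$ and $u\ge0$,
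\[
(u-w)\,\phi(w)\le(u-w)w+(u-1)(w-1)=u^2-(u-w)^2+1-u-w.
\]
Both $u$ and $w$ have mean $1$, so
\begin{equation}\label{eq:link}
\E[(u-w)\,\phi(w)]\le\Cstar-1-\E[(u-w)^2].
\end{equation}
Let $g=\rstar-r_\pi-\E[\rstar-r_\pi\mid x]$. Given $x$, the variables $g(x,a)$ and $g(x,b)$ are centered and i.i.d., and their difference is $\Dstar-\Delta_\pi$. Hence $\varepsilon^2(\pi)=2\,\E[g^2]$. Using $\E[u-w\mid x]=0$, then \eqref{eq:link}, and then completing the square, we get
\begin{align*}
J(\pistar)-J(\pi)=\E[(u-w)\,\rstar]
&=\E[(u-w)\,g]+\beta\,\E[(u-w)\,\phi(w)]\\
&\le\beta\,(\Cstar-1)+\E\bigl[(u-w)\,g-\beta(u-w)^2\bigr]\\
&\le\beta\,(\Cstar-1)+\frac{\E[g^2]}{4\beta}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Large error is rarely selected]\label{lem:select}
\[
\P\bigl(\Lhat(\pi)\ge\Lhat(\pistar_\beta)\bigr)\le\exp\left(-\frac{n\,\varepsilon^2(\pi)}{288\,\Vmax^2e^{\Rmax}}\right).
\]
\end{lemma}

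\begin{proof}
Write $s=\clip_{2\Rmax}[\Delta_\pi]$ and $t=\Dstar$, and define
\[
\Lambda=\sqrt{\frac{\sigma(ys)}{\sigma(yt)}},\qquad\text{so that}\qquad
\E[\Lambda^2\mid x,a,b]=\sigma(s)+\sigma(-s)=1.
\]
By Lemma~\ref{lem:reparam}, the gap of $\pistar_\beta$ is $t$, which is never clipped because $|t|\le\Rmax$. Swapping $a$ and $b$ negates both $s$ and $t$. The event in question therefore says that the product of the $n$ independent copies of $\Lambda$ in the dataset is at least $1$. By Markov's inequality, its probability is at most
\begin{equation}\label{eq:markov}
(\E\Lambda)^n=(1-\Var\Lambda)^{n/2}\le\exp\bigl(-\tfrac n2\Var\Lambda\bigr).
\end{equation}

To bound the variance, condition on $(x,a,b)$ and let $d=|\Delta_\pi-t|/(2\Vmax)\in[0,1]$. Then $|s-t|\ge d$, since either $s=\Delta_\pi$, or clipping occurs and $|s-t|\ge\Rmax\ge1$.

The variable $\Lambda$ now takes two values, with probabilities $\sigma(t)$ and $\sigma(-t)$. The larger value is at least $1$, because the second moment is $1$. The smaller is $e^{-|s-t|/2}$ times the larger, because $\sigma(z)/\sigma(-z)=e^z$. So they differ by at least $1-e^{-d/2}\ge d/(2+d)\ge d/3$, and
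\[
\Var(\Lambda\mid x,a,b)\ge\sigma(t)\,\sigma(-t)\,\frac{d^2}{9}
=\frac{d^2}{9\,(2+e^t+e^{-t})}
\ge\frac{(\Delta_\pi-\Dstar)^2}{144\,\Vmax^2e^{\Rmax}}.
\]
Since $\Var\Lambda\ge\E[\Var(\Lambda\mid x,a,b)]$, the claim follows from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\pi\in\Pi$ \emph{bad} if $\varepsilon^2(\pi)>288\,\Vmax^2e^{\Rmax}\log(|\Pi|/\delta)/n$. Assumption~\ref{ass:real} gives $\Lhat(\pihat)\ge\Lhat(\pistar_\beta)$, so by Lemma~\ref{lem:select} each bad policy is selected with probability at most $\delta/|\Pi|$. Thus, with probability at least $1-\delta$, the policy $\pihat$ is not bad. On this event, Lemma~\ref{lem:regret} gives \eqref{eq:main} for every $\pistar$. Substituting the stated $\beta$ gives \eqref{eq:tuned}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof isolates the role of each design choice in \chipo, so variants are easy to check.

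\paragraph{Clipping.}
Lemma~\ref{lem:select} uses only that the clipping level is at least $\Rmax+1$. Theorem~\ref{thm:main} therefore holds at any such level, and also with no clipping.

\paragraph{Weighting the KL term.}
\citet{huang2024correcting} also treat the links $\phi_\gamma(z)=z+\gamma\log z$ for $\gamma\in(0,1]$, with the regularizer and assumptions changed to match. Lemmas~\ref{lem:reparam} and~\ref{lem:select} hold with the same proofs, after absorbing a constant into $Z$. Since $\E[w^2]\ge1$,
\[
\E[(u-w)w]=\tfrac12\,\E[u^2-w^2-(u-w)^2]\le\tfrac12\bigl(\Cstar-1-\E[(u-w)^2]\bigr).
\]
Adding $1-\gamma$ times this inequality to $\gamma$ times \eqref{eq:link} gives \eqref{eq:link} for $\phi_\gamma$, with the right side multiplied by $(1+\gamma)/2$. Hence \eqref{eq:main} holds with $(1+\gamma)\beta/2$ in place of $\beta$ on its right side.

We have not tried to optimize the polynomial dependence on $\Vmax$, which enters the bound only through the definition of $d$. Determining its correct order is a natural next question.

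\appendix

\section{Additional Related Work}\label{sec:related}

\paragraph{Analyses of \chipo{} and its variants.}
\citet{zhou2025square} and \citet{weng2026improved} extend the guarantee to private and corrupted labels, with rates that retain the factor $e^{2\Rmax}$. \citet{huang2025best} prove a three-term bound shaped like \eqref{eq:original} for an inference-time method, taking the reward error as given. \citet{viano2026direct} obtain single-policy guarantees for methods that also observe ratings, again by reducing regret to reward error. Their bound for one such method already has the exponent $\Rmax/2$, for classes whose implicit reward gaps lie in $[-\Rmax,\Rmax]$.

\paragraph{Curvature of the regularizer.}
\citet{zhan2022offline} use strongly convex regularization of density ratios in offline reinforcement learning. \citet{zhao2025sharp} show that strongly convex $f$-divergences give coverage-free $1/n$ rates for the \emph{regularized} objective, when the policy is computed from a fitted reward model. \citet{erol2026quadratic} complete a square in the $\piref$-weighted norm to bound regularized regret in tabular forward-KL bandits. Lemma~\ref{lem:regret} rests on the same principle. Inequality~\eqref{eq:link} lets us apply it directly to unregularized regret against an arbitrary comparator.

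\paragraph{Maximum likelihood.}
Markov's inequality for the square root of the likelihood ratio, used in \eqref{eq:markov}, is the classical route to Hellinger bounds for maximum likelihood \citep{wong1995probability,zhang2006from}. The step specific to our proof is the two-value variance bound that follows it.

\subsection{Detailed Comparison to the Original Proof}

The closest earlier proof is that of \citet{huang2024correcting}. We keep its division into a statistical step and a deterministic step, and its observation that a clipped gap is at least $\Rmax$ from the true one. The table shows what becomes of its other components.

\begin{center}
\small
\begin{tabular}{@{}p{0.56\textwidth}p{0.39\textwidth}@{}}
\toprule
Original proof & This proof\\
\midrule
Characterization of $\pistar_\beta$ by strong duality and KKT conditions
& Pointwise maximization (Lemma~\ref{lem:reparam})\\[4pt]
Imported Hellinger bound for maximum likelihood, and a lemma reducing to it
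& Inequality \eqref{eq:markov}\\[4pt]
Inverse Lipschitz bound for the sigmoid in two regimes, then a comparison with Hellinger distance
& Variance of a two-valued variable\\[4pt]
Transfer lemma, with two uses of Cauchy--Schwarz and a bound on the probability of clipping
& Not needed; clipping is handled by $|s-t|\ge d$\\[4pt]
Optimality of $\pihat$ for its own implicit reward, by KKT conditions, and a comparison of KL with $\chi^2$
& $\log w\le w-1\le w\log w$\\[4pt]
Separate error terms for $\pistar$ and $\pihat$, and cancellation of $\mathcal{C}^{\pihat}$
& One square in $u-w$\\
\bottomrule
\end{tabular}
\end{center}

\section{Optimality of the Exponent}\label{sec:lower}

A standard two-point argument \citep{tsybakov2008introduction} shows that $e^{\Rmax/2}$ in \eqref{eq:tuned} cannot be replaced by a constant times $e^{c\Rmax}$ for any $c<1/2$.

\begin{proposition}
Let $\Rmax\ge2$ and $n=\lfloor e^{2\Rmax}/26\rfloor$. There are a reference policy and two reward functions with the following property. For any algorithm, one of the two rewards admits a comparator $\pistar$ with $\Cstar=e^{\Rmax}$ such that, with probability at least $1/4$,
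\[
J(\pistar)-J(\pihat)\ge\tfrac1{16}\,e^{\Rmax/2}\sqrt{\Cstar/n}.
\]
For every $\beta$, a single class with $|\Pi|=2$ satisfies Assumptions~\ref{ass:real} and~\ref{ass:vmax} for both rewards, with $\Vmax=\Rmax$.
\end{proposition}

\begin{proof}
Take one prompt and responses $\{0,1,2\}$, with $\piref(1)=\piref(2)=p=e^{-\Rmax}$. For $i\in\{1,2\}$, let $r_i(0)=0$, $r_i(i)=\Rmax$ and $r_i(3-i)=\Rmax-1$. Under $r_i$, let $\pistar$ always play $i$. Then $\Cstar=1/p$, and the regret is at least $1-\pihat(i)$.

The two label distributions differ only on the pair $\{1,2\}$, which has probability $2p^2$, and on the pairs $\{0,1\}$ and $\{0,2\}$, which have total probability at most $4p$. On the latter pairs, response $0$ wins with probability at most $ep$ under either reward. The laws $\P_1$ and $\P_2$ of the dataset are thus within total variation distance $n(2+4e)p^2\le1/2$. It follows that
\[
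\P_1\bigl(\pihat(1)\le\tfrac12\bigr)+\P_2\bigl(\pihat(1)>\tfrac12\bigr)\ge\tfrac12,
\]
so under one of the rewards the regret is at least $1/2$ with probability at least $1/4$. Since $n\ge e^{2\Rmax}/52$, we have $e^{\Rmax/2}\sqrt{\Cstar/n}\le\sqrt{52}<8$, which gives the bound. For the last claim, let $\Pi$ consist of the policies $\pistar_\beta$ for $r_1$ and $r_2$, and apply Lemma~\ref{lem:reparam}.
\end{proof}

\end{document}
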